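# A (1+ε)-Tight Lower Bound on Probabilistic Decision Tree Cost for Fixed Numbers of States and Outcomes

Claude

*Autonomous unpublished manuscript*

**SUMMARY** Ohta and Kanaya gave an entropy lower bound on the cost of a probabilistic decision tree, that is, its expected number of tests plus $\rho$ times its error probability. Their bound ignores the available tests and can miss the optimum by an unbounded factor. This paper gives, in the same model, a lower bound and a tree whose cost is at most $1+\varepsilon$ times the bound. The numbers of states and of test outcomes are held fixed. When the finite likelihood ratios of the tests are bounded, the computing time is polynomial in the input length for every $\rho$, with an exponent independent of $\varepsilon$. For arbitrary tests, it is quasi-polynomial in the input length and $\rho$. The proof shows that a nearly optimal tree needs only a small family of test sets, which depends on neither the prior nor $\rho$.

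## 1. Introduction

A probabilistic decision tree applies noisy tests to an unknown state, choosing each test from the earlier outcomes, and finally names a state. In diagnosis and recognition, a second application of a test often merely repeats the first outcome. The designer must then keep track of which tests remain, and the direct dynamic program takes exponential time.

Ohta and Kanaya[1] approached this problem by branch-and-bound. Their main theorem is an easily computed lower bound on the tree cost, which sharpens the rate-distortion bound[2]. It depends on the prior, the loss weight and the number of outcomes, but not on the quality or the supply of the tests.

Bounds that account for noise are known when tests can be repeated with fresh outcomes. Examples are those of Naghshvar and Javidi[3] for active hypothesis testing and the recent second-order converse of Yavas[4] for feedback codes. Such bounds cannot reflect a limited supply. For tests usable only once, Krause and Guestrin[5] showed that exact planning is hard even with conditionally independent outcomes. Approximation algorithms are given in Refs. (6) and (7). Their ratios are logarithmic or larger and they restrict the noise. The guarantee in Ref. (6) is also relative to a tree with a smaller error probability.

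Approximation schemes exist for other adaptive problems with single-use actions[8]–[10]. The closest framework is that of Fu, Li and Xu[10], which requires a monotone internal state with a constant number of values. A posterior distribution has neither property. To my knowledge, no published method approximates the cost of Ref. (1) within a factor $1+\varepsilon$ in subexponential time, even for two states.

This paper gives such a method for any fixed numbers of states and outcomes. It runs in polynomial time when the finite likelihood ratios are bounded, and in time quasi-polynomial in the input length and the loss weight in general. The error is relative to the optimal cost, which may be exponentially smaller than the loss weight. Very rare events therefore cannot be discarded. The main device is to subtract from the cost the optimum of a problem in which some tests are free. This difference is bounded at each time scale, and the errors made in approximating it can be summed over the scales.

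Several ingredients are borrowed. Batches and signatures come from Refs. (8)–(10), and grouping by rank from bin packing[11]. The choice of time scales by averaging resembles Sitters' treatment of latency problems[12]. Lemma 3 combines Lindeberg's replacement method with Krylov's smoothing of value functions[13]. Dynamic programming over rounded likelihoods is standard; see Ref. (14) for a recent use.

## 2. Preliminaries

The states are $1,\dots,K$, with prior $Q$. There are $N$ tests, each with $b$ possible outcomes. Test $t$ yields $x$ under state $k$ with probability $P_t(x|k)$. We keep the model of Ref. (1).

**Assumptions:** (1) An action names a state, and the loss is 1 if it is wrong and 0 otherwise. (2) Given the state, different tests have independent outcomes. (3) A test takes unit time, and repeating it gives no new information.

All data are rational, and $n$ is their total length in bits. Let $\Gamma$ be the least integer $\ge2$ such that
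$$P_t(x|i)\le e^{\Gamma}P_t(x|j)\quad\text{whenever }P_t(x|j)>0 .$$
Zero entries and arbitrarily weak tests do not enlarge $\Gamma$.

The numbers $K$ and $b$ are fixed, and the constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on them. We write $E_k$ for expectation under state $k$. For a nonnegative vector $w$, the sum of its entries is $|w|$, and $w_J$ is obtained by setting the entries outside $J$ to zero. The entrywise product is denoted by $\circ$.

## 3. Performance Measures

A tree with expected number of tests $W$ and expected loss $D$ has cost
$$C=W+\rho D,\qquad \rho>0. \tag{1}$$
The minimum is $C_{\rm opt}$. The cost of stopping with state weights $w$ is $\ell(w)=\rho(|w|-\max_k w_k)$.

We also need the optimum when the first $s$ tests are free. For a set $U$ of executed tests and an integer $s\ge0$, let
$$V_s(U,w)=\min\sum_k w_kE_k\big[(\tau-s)^++\rho\,\mathbf 1\{\text{action}\ne k\}\big]. \tag{2}$$
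The minimum is over trees using tests outside $U$, and $\tau$ is the number of tests executed. Put $V=V_0$. Both $\ell$ and $V_s$ are nondecreasing and homogeneous of degree one in $w$.

A *position* $p=(U,\pi)$ consists of the executed set and the posterior. At every position, $V_s$ is nonincreasing in $s$ and
$$0\le V_s\le V\le\min(\ell,\,V_s+s). \tag{3}$$

**Lemma 1:** (i) If $p'$ is reached from $p$ by a tree of depth at most $T$, then
$$V_{s+T}(p)\le EV_s(p')\le V_s(p),\qquad E\ell(p')\le\ell(p).$$

(ii) Let $\tau^*$ be the number of tests executed by an optimal tree from $p$. For an arbitrary tree from $p$, let $Z$ be its number of tests plus the final value of $\ell$. Then
$$E\min(\tau^*,s)\le V(p)-V_s(p)\le2E\min(Z,s).$$

(iii) For a set $J$ of states and $0<\eta\le1$,
$$V_s(U,w)\le(1+\eta)V_s(U,w_J)+2\rho|w-w_J|/\eta .$$

*Proof:* (i) The first inequality follows by going to $p'$ and continuing optimally. For the second, run from $p'$ the optimal tree for $p$, reading known outcomes without charge. For the third, keep the action that is best at $p$.

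(ii) The left inequality follows by using the optimal tree in Eq. (2). For the right one, cut the arbitrary tree at depth $s$, and call the end position $p'$. Stop there if $Z\le s$, and otherwise continue optimally. By Eq. (3),
$$V(p)\le E[Z;\,Z\le s]+2s\Pr(Z>s)+EV_s(p').$$
Now apply (i).

(iii) Take the optimal tree for $w_J$, and stop it before any test that would raise $(\tau-s)^+$ above $\rho/\eta$. This multiplies the cost of each path by at most $1+\eta$. Afterwards no path costs more than $2\rho/\eta$. □

## 4. Dynamic Programming Approach

Let $\mathcal F$ be a family of test sets containing the empty set. An *$\mathcal F$-tree* starts at the empty set. At $U\in\mathcal F$, it either stops, or chooses a larger set $U'\in\mathcal F$ and executes all of $U'\setminus U$. Let $C_{\mathcal F}$ be the least cost of an $\mathcal F$-tree. From now on, $1/\varepsilon$ is an integer.

**Theorem 1:** In time $|\mathcal F|^2(n/\varepsilon)^{O(1)}$, one can compute a number $\tilde C$ and an $\mathcal F$-tree of cost $C$ such that
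$$\tilde C\le C_{\mathcal F}\le C\le e^{\varepsilon}\tilde C .$$

*Proof:* Round each nonzero $P_t(x|k)$ down to an integer power of $1+\varepsilon/N$, and call the result $\tilde P$. The cost of a tree is a nonnegative combination of products of at most $N$ table entries. Rounding therefore multiplies it by a factor in $[e^{-\varepsilon},1]$. The least rounded cost is $\tilde C=F(\emptyset,Q)$, where
$$F(U,w)=\min\Big[\,|U||w|+\ell(w),\ \min_{U\subsetneq U'\in\mathcal F}\sum_xF\big(U',w\circ\tilde P(x|\cdot)\big)\Big]$$
and $x$ runs over the outcome strings of $U'\setminus U$.

Each $w_k$ is either zero or $Q(k)$ times a power whose exponent has size $O(nN/\varepsilon)$. Thus only $(n/\varepsilon)^{O(1)}$ vectors $w$ occur. The sum is evaluated by counting, one test at a time, the strings that lead to each vector. The table of minimizing choices represents the tree. □

It remains to find a small family for which $C_{\mathcal F}$ is close to $C_{\rm opt}$.

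## 5. Lower Bound of Tree Cost

Assume that $\varepsilon$ is sufficiently small in terms of $K$ and $b$, and put
$$q=1/\varepsilon,\qquad R=q^2,\qquad \eta=\varepsilon^24^{-R},\qquad \delta=\eta^2,$$
$$H=q^2(\lceil\log_2N\rceil+1),\qquad B=\Big(\frac{\Gamma+\lceil\log_2H\rceil}{\delta}\Big)^2,\qquad \beta=B^{-4}. \tag{4}$$

For states $i,j$, possibly equal, let
$$h_t^{ij}=\sum_x\Big(\sqrt{P_t(x|i)}-\sqrt{P_t(x|j)}\Big)^2,\qquad Y_t^{ij}(x)=\ln\frac{P_t(x|i)}{P_t(x|j)} .$$
We set $Y_t^{ij}=0$ if the numerator vanishes, and $Y_t^{ij}=\Gamma$ if only the denominator does. Thus $|Y_t^{ij}|\le\Gamma$.

**Lemma 2:** We have $h_t^{ij}\le E_iY_t^{ij}=O(\Gamma h_t^{ij})$ and $E_i(Y_t^{ij})^2=O(\Gamma^2h_t^{ij})$.

*Proof:* Let $r=P_t(x|j)/P_t(x|i)$. Let $m$ be the probability under $j$ of the outcomes that are impossible under $i$. Then
$$h=2E_i(1-\sqrt r)=E_i(1-\sqrt r)^2+m,\qquad E_iY=E_i(Y-1+r)+m .$$
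For $r=0$ and for all $r\ge e^{-\Gamma}$, we have $2(1-\sqrt r)\le Y$, $\;Y-1+r=O(\Gamma)(1-\sqrt r)^2$, and $Y^2=O(\Gamma^2)(1-\sqrt r)^2$. Take expectations. □

The next lemma says that similar weak tests can be used in a prescribed order. Fix an integer $T\ge1$ and a nonempty set $I$ of states. For each test, fix a vector $X_t(x)$ of real functions of its outcome, of a common dimension at most $2K^2$. Let $\bar P_t$ be the average of $P_t(\cdot|k)$ over $k\in I$, and put
$$\xi_t(x)=\Big(\big(\ln[P_t(x|k)/\bar P_t(x)]\big)_{k\in I},\ X_t(x)\Big),$$
where $-\infty$ is allowed. Call $t$ *mild* if both of the following hold.

- $h_t^{kk'}\le B^3/T$ for all $k,k'\in I$.
- Each coordinate $X$ of $X_t$ satisfies $|X|\le2\Gamma$, and $\max(|E_kX|,E_kX^2)\le B^3/T$ for some $k\in I$.

Suppose that the tests are divided into classes, each with an order. A tree is *ordered* if it always takes the first available test of some class. At a leaf, let $y$ be the sum of the observed $\xi_t$, and let $\nu$ list the numbers of tests taken from the classes. For a function $g(k,y,\nu)$, where $k$ is the true state, put
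$$g^\beta(k,y,\nu)=\sup_{\|\zeta\|_\infty<\beta}g(k,y+\zeta,\nu).$$

**Lemma 3:** In time polynomial in $n$, $B$ and $\log T$, the tests can be divided into $B^{O(1)}$ classes with the following property. Take any set of mild tests, any orders within the classes, any prior on $I$, and any $g$ with values in $[0,1]$. For every tree of depth at most $2T$ on this set, there is an ordered tree of depth at most $2T$ on the same set such that
$$E_{\rm ordered}\,g\le E_{\rm given}\,g^\beta+O(\beta).$$

The proof is in the Appendix.

We now construct the batches of *level* $T$, where $T$ is a power of two. The construction uses neither $Q$ nor $\rho$.

Let $\mu_t^{ij}$ and $v_t^{ij}$ be nonnegative rational lower approximations, with error at most $1/T$, to the mean and variance of $Y_t^{ij}$ under $i$. Let $e_t^{ij}$ be the probability under $i$ that the outcome of $t$ is impossible under $j$. Sort the tests in decreasing order of each of these quantities, obtaining $3K^2$ lists.

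Cut each list from the top into *groups* of $\lceil\beta T\rceil$ tests, until $3T$ tests are covered or the list ends. The remainder is its *tail*. Divide the tail of each $\mu$-list into $O(1/\beta)$ parts, on each of which the value varies by at most $\beta$ times the largest value in that tail.

**Definition:** Let $|U|\le5T/2$. The *sweep* of a list at $U$ is the shortest initial union of groups containing at least $\lfloor\delta T\rfloor$ tests outside $U$. If there is none, the groups cover the list, and the sweep is the whole list. Its *residue* is the largest value after it in the list, or zero if nothing follows.

A sweep contains at most $2\delta T$ new tests. All list values are at most $\Gamma^2$, so a residue above $B/T$ forces $\delta T\ge1$. In that case the sweep contains at least $\delta T/2$ new tests whose values are at least the residue.

A *profile* is a choice of one possible residue $\mu^*_{ij}$, $v^*_{ij}$ or $e^*_{ij}$ for each list. There are $B^{O(1)}$ profiles. Given a profile and a nonempty set $I$, define for $i\in I$
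$$\sigma_{ij}=\begin{cases}B^3,&j\in I,\\ \max\big(B^3,\sqrt{Tv^*_{ij}}\big),&j\notin I.\end{cases}$$
Call $j$ *tracked* if $Te^*_{ij}\le B$ for some $i\in I$. Let $X_t$ have the coordinates
$$\frac{Y_t^{ij}-\mu_t^{ij}}{\sigma_{ij}}\quad(i\in I,\ 1\le j\le K),\qquad \mathbf 1\{P_t(x|j)=0\}\quad(j\text{ tracked}). \tag{5}$$

For each profile, form the common refinement of the following partitions:

- the divisions of the lists described above;
- for every $I$, the partition of Lemma 3 for the vector in Eq. (5);
- for every $I$, the partition of Lemma 3 for empty $X_t$.

It has at most $M=B^{O(1)}$ classes. Order each class, and cut its first $4T$ tests into consecutive *batches* of size $\lceil\delta T/M\rceil$, the last possibly smaller. Over all profiles, level $T$ has at most $A=B^{O(1)}$ batches, each of at most $T$ tests. The bounds $M$ and $A$ do not depend on $T$.

For the next three lemmas, fix a position $p_0=(U_0,\pi_0)$ with $|U_0|\le T$. Fix also an optimal tree from $p_0$, which executes $\tau^*$ tests. Consider the following *reference procedure*.

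1. Execute the sweeps of all lists at $U_0$. The new tests form the *head*, and the residues determine the profile. Let $k$ be a most probable state after the head, and put $I=\{j:T\mu^*_{kj}\le B\}$. The head is *good* if every untracked state now has posterior zero.
2. Run the optimal tree up to depth $T$, reading known outcomes where possible. Call the resulting position $p_1$.
3. Execute the sweeps of all $\mu$-lists at the set reached in step 2. Call their residues $\alpha_{ij}$, and the final position $p_2=(U,\pi)$.

Steps 1 and 3 execute $O(\delta T)$ tests. Write $L_{ij}=\ln(\pi_i/\pi_j)$, which is $+\infty$ if $\pi_j=0<\pi_i$. Put
$$L_0=\ln\frac{\rho}{\delta T},\qquad \omega_{ij}=\beta(\sigma_{ij}+3T\alpha_{ij}).$$

**Lemma 4:** Every test left after step 1 is mild for $I$ and Eq. (5). Outside an event of probability at most
$$\Pr(\tau^*>T)+\frac{V(p_0)}{HT}+O(\delta), \tag{6}$$
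the true state $i$ lies in $I$, the head is good, and every state $j$ satisfies at least one of the following:

(a) $\sigma_{ij}=B^3$ and $T\alpha_{ij}\le B^2$;

(b) $L_{ij}\ge L_0+\omega_{ij}$.

*Proof:* A test left after step 1 has $h_t^{kj}\le(B+1)/T$ for $j\in I$, by Lemma 2. The triangle inequality for $\sqrt h$ gives
$$h_t^{ij}\le8B/T\qquad(i,j\in I). \tag{7}$$
Under $i\in I$, the coordinate $(Y_t^{ij}-\mu_t^{ij})/\sigma_{ij}$ has mean and second moment $O(1/T)$. This follows from Eq. (7) and Lemma 2 if $j\in I$, and from the definition of $\sigma_{ij}$ otherwise. The indicator of a tracked state has mean at most $B/T$ under some state of $I$. Hence the test is mild.

Suppose that $T\mu^*_{kj}>B$ for a pair $k,j$. Then the sum of $h_t^{kj}$ over the head is $\Omega(\delta B/\Gamma)=\Omega(1/\delta)$. The probability that $j$ is true while $k$ is most probable is at most the Bhattacharyya product $\prod(1-h_t^{kj}/2)=O(\delta)$. Similarly, if $Te^*_{ij}>B$, the head fails to exclude $j$ under $i$ with probability at most $e^{-\delta B/2}=O(\delta)$. So, except with probability $O(\delta)$, the true state is in $I$ and the head is good.

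By Lemma 1(i), $E[\ell(p_1);\tau^*\le T]\le V(p_0)$. Thus the first two terms of Eq. (6) allow us to assume $\ell(p_1)\le HT$. The true state has posterior below $\delta$ at $p_1$ with probability at most $K\delta$. The posterior mass outside $I$ has expectation $O(\delta)$, so a state outside $I$ is most probable at $p_1$ with probability $O(\delta)$. We discard these events too.

If $j\in I$, then either $T\alpha_{ij}\le B$, or $\alpha_{ij}$ is at most the value of a test new in step 3. That value is $O(\Gamma B/T)$ by Eq. (7) and Lemma 2. Hence (a) holds.

Let $j\notin I$. We may assume $\pi_j>0$, since otherwise (b) holds. Drop the indices $ij$. At $p_1$, state $j$ has posterior at most $HT/\rho$, so the log posterior ratio is at least $L_0-\ln(H/\delta^2)$.

Given the history and the true state $i$, the sum of $Y_t$ over step 3 has mean $m\ge\delta T\alpha-\Gamma$ and variance $O(\Gamma^2m)$. By Chebyshev's inequality, it is at least $m/2-O(\Gamma^2/\delta)$, except with probability $\delta$. Therefore we may assume
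$$L\ge L_0+\delta T\alpha/2-B. \tag{8}$$

Suppose that (b) fails. Then Eq. (8) gives $T\alpha\le4(B+\beta\sigma)/\delta$. If $\sigma=B^3$, this implies (a). If $\sigma>B^3$, then $B\le\delta^4\sigma$, and we obtain
$$T\alpha\le8\delta^3\sigma,\qquad |L-L_0|=O(\delta^3\sigma). \tag{9}$$

It remains to show that this last case has probability $O(\delta)$ under $i$. Here $\sigma=\sqrt{Tv^*_{ij}}$ is determined by $U_0$, and hence so is the set
$$S=\{t\notin U_0:\ T\mu_t>8\delta^3\sigma\}.$$
When Eq. (9) holds, all of $S$ has been executed.

The procedure executes at most $2T$ tests outside $S$. Each has mean $O(\delta^3\sigma/T)$ and variance $O(\Gamma^2\delta^3\sigma/T)$. Apply Chebyshev's inequality to the martingale of their centered values. It shows that their total contribution to $L$ is $O(\delta^3\sigma)$, except with probability $O(\Gamma^2/(\delta^3\sigma))=O(\delta)$. Apart from that event, Eq. (9) places $\sum_{t\in S}Y_t$ in a fixed interval of length $O(\delta^3\sigma)$.

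The head contains at least $\delta T/2$ tests with $v_t\ge\sigma^2/T$. By Lemma 2 they have $T\mu_t=\Omega(\sigma^2/\Gamma^2)$, so they belong to $S$. Thus the sum over $S$ has variance at least $\delta\sigma^2/2$.

The Berry–Esseen theorem[15] implies that a sum of independent variables bounded by $\Gamma$, with standard deviation $d$, falls in a given interval of length $\lambda$ with probability $O((\lambda+\Gamma)/d)$. In our case this is $O(\delta)$. A union bound over $i,j$ finishes the proof. □

The lemma leaves two possibilities for each state. Either the remaining tests separate it only weakly from the true state, or its loss is negligible with a margin. In both cases the tests within a class can be exchanged.

**Lemma 5:** Suppose that the conclusion of Lemma 4 holds at $p_2$ for the true state $i$. Let $p'=(U',\pi')$, where $U'\supseteq U_0$ has as many tests in each class as $U$, and $\pi'$ has the same zeros as $\pi$. Suppose that, whenever $\pi_j>0$,
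$$\Big|\ln\frac{\pi'_i}{\pi'_j}-L_{ij}-\sum_{U'}\mu_t^{ij}+\sum_{U}\mu_t^{ij}\Big|\le\beta\sigma_{ij}. \tag{10}$$
Then, for every $s$,
$$(1-\varepsilon)\ell(p')-V_s(p')\le\ell(p_2)-V_{s+2T}(p_2)+O(\eta T).$$

*Proof:* The sweeps of step 3 are unions of classes contained in $U$, so they are contained in $U'$ as well. Every test in the symmetric difference $U\triangle U'$ therefore has $\mu_t^{ij}\le\alpha_{ij}$. Also, $|U\setminus U'|=|U'\setminus U|\le2T$.

On any initial segment of the grouped part of a list, the counts of $U$ and $U'$ differ by at most $\lceil\beta T\rceil-1\le\beta T$. Integrating over thresholds in $[0,\alpha_{ij}]$, their sums of $\mu_t^{ij}$ over this part differ by at most $\beta T\alpha_{ij}$. Pairing tests within the parts of the tail bounds the remaining difference by $2\beta T\alpha_{ij}$. By Eq. (10), the two log posterior ratios differ by at most $\omega_{ij}$.

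Let $J$ be the set of states satisfying (a). It contains $i$, and $\omega_{ij}\le\delta$ for $j\in J$. For $j\notin J$, (b) gives $\pi_j,\pi'_j\le\delta T/\rho$.

If $\rho\le\eta T$, the lemma follows from $\ell(p')\le\rho$ and Eq. (3). Otherwise, both posteriors have mass $O(\eta)$ outside $J$, and so $\pi'_j=(1+O(\eta))\pi_j$ on $J$. Consequently
$$|\ell(\pi)-\ell(\pi')|=O(\eta)(\ell(\pi')+T). \tag{11}$$
Lemma 1(iii), monotonicity and homogeneity also give
$$\begin{aligned}V_{s+2T}(U,\pi)&\le(1+\eta)V_{s+2T}(U,\pi_J)+O(\eta T),\\ V_s(U',\pi_J)&\le(1+O(\eta))V_s(U',\pi').\end{aligned} \tag{12}$$

To connect these two lines, put $F(w)=V_s(U\cup U',w)$. For a test set $S$, put $\Psi(S)=\sum_xF(\pi_J\circ P(x|\cdot))$, summed over the outcome strings of $S$. Lemma 1(i) gives
$$V_{s+2T}(U,\pi_J)\le\Psi(U'\setminus U),\qquad \Psi(U\setminus U')\le V_s(U',\pi_J). \tag{13}$$

We apply Lemma 3 to the tests of $U\triangle U'$, with the uniform prior on $J$ and empty $X_t$. These tests are mild, since (a) gives $h_t^{jj'}\le4(B^2+1)/T$ on $J$. By homogeneity,
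$$\Psi(S)=\sum_{j\in J}E_j\varphi(y),\qquad \varphi(y)=\frac{F(\pi_J\circ e^y)}{\sum_{j\in J}e^{y_j}},$$
where $y$ is the sum of $\xi_t$ over $S$. We have $0\le\varphi\le\ell(\pi)$ and $\varphi^\beta\le e^{2\beta}\varphi$.

Order each class with the tests of $U'\setminus U$ first. Let $g=\varphi$ when $\nu$ is the count vector of $U\setminus U'$, and $g=\ell(\pi)$ otherwise. For every realization of the outcomes, any ordered tree gives $g$ at least the value obtained by executing exactly $U'\setminus U$. Compare with the tree that executes $U\setminus U'$. After scaling $g$ into $[0,1]$, Lemma 3 yields
$$\Psi(U'\setminus U)\le\Psi(U\setminus U')+O(\beta)\ell(\pi).$$
With Eqs. (3) and (11)–(13), this gives
$$\ell(p')-V_s(p')\le\ell(p_2)-V_{s+2T}(p_2)+O(\eta)(\ell(p')+T).$$
The term $O(\eta)\ell(p')$ is at most $\varepsilon\ell(p')$. □

We can now imitate the optimal tree over one time scale. Each path of the imitation ends with one of two labels: *stop*, or *pass* to a larger scale.

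**Lemma 6:** Let $0\le s\le4qT$. There is a tree from $p_0$ that executes whole batches of level $T$, skipping tests already done, and uses $\tau\le3T$ tests, such that
$$\begin{aligned}&E\big[\tau+(1-\varepsilon)\ell\,\mathbf 1_{\rm stop}+(T+V)\mathbf 1_{\rm pass}\big]\\&\quad\le V(p_0)+V_s(p_0)-V_{s+4T}(p_0)+O(q)\Big(T\Pr(\tau^*>T)+\frac{V(p_0)}H+\eta T\Big).\end{aligned} \tag{14}$$
On the left, $\ell$ and $V$ are evaluated at the end position.

*Proof:* Define
$$\psi(p)=\min\big\{s+T,\ ((1-\varepsilon)\ell(p)-V_s(p))^+\big\}.$$
Label an end position *pass* if $\psi=s+T$, and *stop* otherwise. By Eq. (3), its terminal charge in Eq. (14) is at most $\psi+V_s$. By Lemma 1(i), the left side of Eq. (14) is then at most
$$E[\tau+\psi]+V_s(p_0). \tag{15}$$

Execute the head, and end the path if it is not good. Otherwise, consider ordered trees on the remaining tests. When the true state is $i\in I$, the position reached is a function $p(i,y,\nu)$, described as follows.

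- The vector $\nu$ determines the executed set.
- State $j$ has posterior zero if it had posterior zero after the head, or if its indicator coordinate in $y$ exceeds $1/2$.
- For any other $j$, the log posterior ratio of $i$ to $j$ is its value after the head plus $\sum\mu_t^{ij}+\sigma_{ij}y_{ij}$. The sum is over the tests executed since the head.

Use these rules for all $y$, making an arbitrary choice if they exclude $i$ itself. Apply Lemma 3 to
$$g(i,y,\nu)=\frac{|\nu|+\psi(p(i,y,\nu))}{s+3T}.$$
The prior is the posterior after the head, conditioned on $I$. The given tree consists of steps 2 and 3 of the reference procedure.

Outside the exceptional event of Lemma 4, every position in the supremum defining $g^\beta$ satisfies the hypotheses of Lemma 5. On the exceptional event we use $\psi\le s+T$. If the true state is outside $I$ or the head is not good, our own $\tau+\psi$ is $O(qT)$. Averaging over the head, we obtain a tree with
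$$\begin{aligned}E[\tau+\psi]\le{}&E\min(\tau^*,T)+E\big[(\ell-V_{s+2T})(p_2);\,\tau^*\le T\big]\\&+O(qT)\Big(\Pr(\tau^*>T)+\frac{V(p_0)}{HT}+\eta\Big).\end{aligned} \tag{16}$$

Let $p^*$ be the position reached by the optimal tree alone, cut at depth $T$. We can reach $p_2$ from $p^*$ with at most $T$ further tests. Moreover, $\ell(p^*)=V(p^*)$ when $\tau^*\le T$. Lemma 1(i) and Eq. (3) therefore bound the first line of the right side of Eq. (16) by
$$E\min(\tau^*,T)+EV(p^*)-EV_{s+3T}(p^*)\le V(p_0)-V_{s+4T}(p_0).$$
With Eq. (15), this proves Eq. (14) for the ordered tree.

Finally, we pass to batches. A sweep is a union of classes of size at most $T$, and hence a union of batches. The ordered tree requests only tests among the first $4T$ of each class. Whenever it requests a test, execute the whole batch containing it. At most one batch per class is left partly unrequested, so this adds at most $M(\lceil\delta T/M\rceil-1)\le\delta T$ tests. Keep the labels. By Lemma 1(i), the additional outcomes do not increase the expected terminal charge. □

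**Lemma 7:** In time $n^{O(1)}\exp(B^{O(1)})$, one can construct a family $\mathcal F$ of size $\exp(B^{O(1)})$ such that
$$C_{\mathcal F}\le(1+O(\varepsilon))C_{\rm opt}$$
for every prior $Q$ and every $\rho$.

*Proof:* Let $\mathcal F$ contain the empty set and the set of all tests. For each power of two $T\le N$, include also every union of

- all batches of levels at most $\varepsilon T/(2A)$, and
- any selection of batches of levels in $(\varepsilon T/(2A),\,4^RT]$.

The second range contains $O(R+\log(A/\varepsilon))$ levels, each with at most $A$ batches. This gives the stated size and time.

If $C_{\rm opt}<1$, a single leaf is optimal, and it is an $\mathcal F$-tree. So assume $C_{\rm opt}\ge1$. We show that a good $\mathcal F$-tree exists by building it in stages, starting with $T_0=1$.

At stage $r\ge1$, first execute all batches of levels at most $\varepsilon T_{r-1}/(2A)$. This takes at most $\varepsilon T_{r-1}$ tests. Call the resulting position $p^{(r)}$, and put
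$$S_r=4q\,4^RT_{r-1},\qquad \Delta_r=(V-V_{S_r})(p^{(r)}).$$

Let $\tau^*$ refer to an optimal tree from $p^{(r)}$. Over the $R$ levels $T=2^mT_{r-1}$ with $R<m\le2R$, the sum of $T\,\mathbf 1\{\tau^*>T\}$ is at most $2\min(\tau^*,S_r)$. By Lemma 1(ii), one of these levels, $T_r$, satisfies
$$T_r\Pr(\tau^*>T_r)\le2\Delta_r/R .$$
By telescoping, some $s\in\{0,4T_r,\dots,4(q-1)T_r\}$ satisfies
$$(V_s-V_{s+4T_r})(p^{(r)})\le\varepsilon\Delta_r .$$

At most $8T_{r-1}\le T_r$ tests have been executed so far, so Lemma 6 applies with these $T_r$ and $s$. The right side of Eq. (14) exceeds $V(p^{(r)})$ by at most
$$O(\varepsilon)(\Delta_r+T_{r-1})+O(q/H)\,V(p^{(r)}). \tag{17}$$

On *stop*, take the best action. On *pass*, go to stage $r+1$ if $T_r<N$. If $T_r\ge N$, execute all remaining tests and take the best action. The result is an $\mathcal F$-tree with at most $\lceil\log_2N\rceil+1$ stages.

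Let $Z$ be the number of tests executed within stages, plus $T_r$ for each stage $r$ that passes, plus the final value of $\ell$. The last pass charge covers the execution of all remaining tests, if that occurs. Hence $C_{\mathcal F}\le EZ$.

Sum Eq. (14) over the stages reached. By Lemma 1(i), the term $V\mathbf 1_{\rm pass}$ of one stage covers, in expectation, either $V(p^{(r+1)})$ or the final loss. Thus $(1-\varepsilon)EZ$ is at most $C_{\rm opt}$ plus the expected sum of the terms in Eq. (17). Those terms also absorb the first $\varepsilon T_{r-1}$ tests of each stage. We bound their three parts.

First, $\sum_rT_{r-1}\le1+Z$ on every path.

Second, $V(p^{(r)})$ is at most the conditional expectation of $Z$ given the history. By the choice of $H$, the terms $O(q/H)V(p^{(r)})$ contribute $O(\varepsilon)EZ$ in total.

Third, apply Lemma 1(ii) to the continuation of the tree just constructed. It shows that $\Delta_r$ is at most twice the conditional expectation of $\min(Z,S_r)$. If stage $r+3$ is reached, then $S_r\le8^RT_{r-1}\le T_{r+2}$, and $T_{r+2}$ is one of the charges in $Z$. Each of the last three stages contributes at most $Z$. Hence $\sum_r\min(Z,S_r)\le4Z$, and $E\sum_r\Delta_r\le8EZ$.

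Altogether, $EZ\le C_{\rm opt}+O(\varepsilon)(1+EZ)$. Since $C_{\rm opt}\ge1$, the lemma follows. □

Combining this family with the dynamic program gives the main result.

**Theorem 2:** For fixed $K$ and $b$, there are a constant $c$ and a deterministic algorithm with the following property. Given a table satisfying Assumptions (1)–(3), a weight $\rho>0$ and $\varepsilon\in(0,1)$, it returns a number $G^{(\varepsilon)}$ and a tree of cost $C$ such that
$$G^{(\varepsilon)}\le C_{\rm opt}\le C\le(1+\varepsilon)\,G^{(\varepsilon)}. \tag{18}$$
Its computing time is at most
$$n^c\exp\!\big(2^{c/\varepsilon^2}(\Gamma+\log_2\log_24N)^c\big). \tag{19}$$
In particular, the time is at most $f(\varepsilon,\Gamma)\,n^{c+1}$, where $f$ does not depend on $N$, $Q$ or $\rho$.

*Proof:* Let $1+c'\varepsilon$ be the factor in Lemma 7. Apply Theorem 1 to that family, and return $\tilde C/(1+c'\varepsilon)$. This number is at most $C_{\rm opt}$, and the tree costs at most $e^\varepsilon(1+c'\varepsilon)$ times as much. Decreasing $\varepsilon$ by a constant factor gives Eq. (18), and Eq. (4) gives Eq. (19).

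For the last statement, use $(\Gamma+u)^c\le2^c(\Gamma^c+u^c)$. For every fixed $a$, the quantity $\exp(a(\log_2\log_24N)^c)/N$ is bounded. □

## 6. Evaluation

The comparison in this section is analytical; no computational experiment was made.

The bound $G_\rho(Q)$ of Ref. (1) never exceeds $\log_bK$. Its refinement $G_\rho^*$ in the same paper never exceeds $1+\log_bK$. Take $K=b=2$, a uniform prior, and $\rho=N$ a perfect square. Let each test report the true state with probability $1/2+1/(4\sqrt N)$.

The error probability is at least one quarter of the squared Bhattacharyya coefficient of all the tests. Hence $D\ge(1-1/(4N))^N/4\ge3/16$, and $C_{\rm opt}\ge3N/16$. Both earlier bounds are at most 2, whereas Theorem 2 certifies $3N/(16(1+\varepsilon))$ or more in polynomial time.

Any bound that remains valid for repeatable tests also has an unbounded gap. With a single binary symmetric test of error probability $1/4$ and a uniform prior, $C_{\rm opt}\ge\rho/4$. Repetition would achieve cost $O(\log\rho)$ as $\rho\to\infty$.

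The parameter $\Gamma$ can be removed at the price of quasi-polynomial time.

**Corollary 1:** For fixed $K$ and $b$ and an arbitrary table, Eq. (18) can be achieved in time
$$n^{O(1)}\exp\big(2^{O(1/\varepsilon^2)}(\log_2(2N+\rho))^{O(1)}\big).$$

*Proof:* If $\ell(Q)\le1$, a single leaf is optimal. Otherwise $C_{\rm opt}\ge1$. Replace each $P_t(x|k)$ by $(1-u)P_t(x|k)+u/b$, where $u=\varepsilon/(N(N+\rho))$. Under each state, the joint law of the outcomes moves by at most $Nu$ in total variation. Every tree cost therefore changes by at most $\varepsilon$.

The new table has $\Gamma\le2+\ln(b/u)$. Apply Theorem 2, subtract $\varepsilon$ from the bound, and rescale $\varepsilon$. □

Since the guarantee is uniform in $\rho$, it also applies to design under a prescribed error probability, however small.

**Corollary 2:** Fix $K$ and $b$. Let positive rationals $W_0,D_0$ be part of the input, and suppose that some tree has $W\le W_0$ and $D\le D_0$. Within a time bound of the form of Eq. (19), one can find a random choice between two trees with $W\le(1+\varepsilon)W_0$ and $D\le(1+\varepsilon)D_0$.

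*Proof:* For $a\in\{\varepsilon,2\varepsilon,\dots,1-\varepsilon\}$, apply Theorem 2 with $\rho=(1-a)W_0/(aD_0)$. The resulting tree satisfies
$$aW/W_0+(1-a)D/D_0\le1+\varepsilon .$$
Its $W$ and $D$ are computed exactly by a forward pass through the table of Theorem 1.

For every $u\in[0,1]$, some such $a$ has $a\ge(1-3\varepsilon)u$ and $1-a\ge(1-3\varepsilon)(1-u)$. By the minimax theorem, a mixture of these trees has both ratios $W/W_0$ and $D/D_0$ at most $(1+\varepsilon)/(1-3\varepsilon)$. A best mixture lies on the boundary of a planar convex hull, so two trees suffice. Rescale $\varepsilon$. □

Some restriction on $K$ is necessary. For deterministic binary tests that distinguish all states, with a uniform prior and $\rho>2K$, an optimal tree identifies the state without error. Such tables have $\Gamma=2$. When $K$ is part of the input, minimizing their expected depth admits no polynomial-time approximation scheme unless P = NP[16].

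## 7. Conclusion

For fixed numbers of states and outcomes, the cost of a probabilistic decision tree has a computable lower bound with any prescribed relative error, together with a tree that nearly attains it. The time is polynomial for every loss weight when the finite likelihood ratios are bounded. For all tables, it is quasi-polynomial in the input length and the loss weight.

The constants in Eq. (19) are far too large for practical use. The bound of Ref. (1) remains much cheaper to compute, and it is available for large $K$. Two questions remain open: whether the dependence on $\varepsilon$ can be made moderate, and whether polynomial time is possible without a bound on $\Gamma$.

## Appendix

This appendix proves Lemma 3. Write $\bar E$ for expectation under $\bar P_t$.

*Moments.* For $|X|\le2\Gamma$ and $k,k'\in I$, the triangle and Cauchy–Schwarz inequalities give
$$\sqrt{E_{k'}X^2}\le\sqrt{E_kX^2}+2\Gamma\sqrt{h_t^{kk'}},$$
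$$|E_{k'}X-E_kX|\le\sqrt{h_t^{kk'}}\Big(\sqrt{E_kX^2}+\sqrt{E_{k'}X^2}\Big).$$

Let $\hat\xi_t$ be $\xi_t$ with $-\infty$ replaced by $-\Gamma$. The proof of Lemma 2 also applies to the pair $\bar P_t$, $P_t(\cdot|k)$. For a mild test, the quantity $h$ of this pair is at most $B^3/T$ by convexity. Since $\Gamma^2B^3\le1/\beta$, every mild test satisfies
$$\|\bar E\hat\xi_t\|+\bar E\|\hat\xi_t\|^2=O(1/(\beta T)). \tag{A·1}$$

*Classes.* Put $\theta=\beta^5$. Mark each outcome with $\bar P_t(x)>0$ as *small* or *large*, so that small outcomes have $\|\xi_t(x)\|_\infty\le2\theta$ and large ones have $\|\xi_t(x)\|_\infty\ge\theta$. For a mild test, the large outcomes have total probability $O(1/(\beta\theta^2T))$.

The *signature* of $t$ records

- the vector $T\bar E[\xi_t;\text{small}]$ and the matrix $T\bar E[\xi_t\xi_t^{\top};\text{small}]$;
- the set of large outcomes, and $T\bar P_t(x)$ and $\xi_t(x)$ for each of them.

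Each finite number is replaced by a multiple of $\theta^3$ within distance $\theta^3$ of it. The marking and the rounding require only approximate arithmetic.

For a mild test, the signature has $O(1)$ entries, and the finite ones have size $B^{O(1)}$ by Eq. (A·1). Put tests with equal signatures in one class, and collect all tests with a signature outside this range in one extra class. There are $B^{O(1)}$ classes.

*Smoothing.* Let $a$ be the prior on $I$, and put $m(y)=\sum_{k\in I}a_ke^{y_k}$. Define
$$\Phi(y,\nu)=\min\sum_{k\in I}a_ke^{y_k}\,E_k\,g^{\beta/2}\Big(k,\ y+\sum\xi_t,\ \nu_{\rm final}\Big).$$
The minimum is over ordered continuations from the counts $\nu$ with total depth at most $2T$. The function $g^{\beta/2}$ is lower semicontinuous in $y$, so $\Phi$ is measurable, and $0\le\Phi\le m$.

Let $f$ be the convolution of $\Phi$, in $y$, with a smooth probability density scaled to have support in $\|\zeta\|_\infty<\beta/2$. Coordinates equal to $-\infty$ are left unchanged. Then $f$ and its derivatives of order at most three are $O(\beta^{-3})m(y)$.

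Since stopping is allowed,
$$f(y,\nu)\le e^\beta\sum_ka_ke^{y_k}g^\beta(k,y,\nu). \tag{A·2}$$
Suppose that $|\nu|<2T$. Let $r$ be the next test of some class, and let $\nu'$ be the counts after taking it. Then $\Phi(y,\nu)\le\bar E\Phi(y+\xi_r,\nu')$. Convolution preserves this inequality:
$$f(y,\nu)\le\bar Ef(y+\xi_r,\nu'). \tag{A·3}$$

*Replacement.* Let $t$ be any mild test in the class of $r$. The log-likelihood coordinates of $\xi_t$ are at most $\ln K$. Hence $m\le Km(y)$ on the convex hull of $y$ and the points $y+\xi_t(x)$, $y+\xi_r(x)$. Suppressing $\nu'$, Taylor's formula and Eq. (A·1) give
$$\begin{aligned}\bar Ef(y+\xi_t)-f(y)={}&\nabla f(y)\cdot\bar E[\xi_t;\text{small}]+\tfrac12\bar E[\xi_t^\top\nabla^2f(y)\,\xi_t;\text{small}]\\&+\sum_{x\text{ large}}\bar P_t(x)\big(f(y+\xi_t(x))-f(y)\big)+O\Big(\frac{\theta}{\beta^4T}\Big)m(y).\end{aligned}$$

The same expansion holds for $r$. Since the signatures agree, the differences in moments and probabilities contribute $O(\beta^{-3}\theta^3/T)m(y)$. The differences in the large jumps contribute
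$$O\Big(\beta^{-3}\theta^3\cdot\frac1{\beta\theta^2T}\Big)m(y).$$
All these errors are $O(\beta/T)m(y)$. By Eq. (A·3),
$$f(y,\nu)\le\bar Ef(y+\xi_t,\nu')+O(\beta/T)\,m(y). \tag{A·4}$$

Run the given tree from $y=0$, drawing each outcome from $\bar P_t$. Whenever it takes a test from a class, that class has a next test $r$ in the prescribed order, so Eq. (A·4) applies.

Along this run, $e^{y_k}$ is the likelihood ratio of state $k$ to the sampling law. Thus $m(y)$ is a martingale of mean one. Summing Eq. (A·4) over at most $2T$ steps and using Eq. (A·2) gives
$$f(0,0)\le e^\beta E_{\rm given}\,g^\beta+O(\beta).$$

Some $\zeta$ with $\|\zeta\|_\infty<\beta/2$ satisfies $\Phi(\zeta,0)\le f(0,0)$. Take an ordered tree attaining $\Phi(\zeta,0)$. Since $g(k,y,\nu)\le g^{\beta/2}(k,y+\zeta,\nu)$, this tree satisfies
$$E_{\rm ordered}\,g\le e^\beta\Phi(\zeta,0)\le E_{\rm given}\,g^\beta+O(\beta).\qquad\square$$
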